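\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{\small\bf Theorem}
\newtheorem{prop}{\small\bf Proposition}
\newtheorem{defi}{\small\bf Definition}
\newtheorem{rem}{\small\bf Remark}
\newtheorem{exam}{\small\bf Example}
\newenvironment{DEFI}{\begin{defi}\rm}{\end{defi}}
\newenvironment{REM}{\begin{rem}\rm}{\end{rem}}
\newenvironment{EXAM}{\begin{exam}\rm}{\end{exam}}
\newenvironment{pr}{\noindent{\small\bf Proof:}}{\hfill$\Box$\medskip}

\title{\Large\bf A short proof of the Hankel criterion\\
for expected order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-2em}

\begin{abstract}
For $n\geq 4$, Okolewski and Papadatos (2022) showed that numbers
$\beta_1<\cdots<\beta_n$ are the expected order statistics of $n$
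independent copies of an integrable random variable exactly when two
Hankel matrices are positive semi-definite for some value of a
parameter $\eps\in(0,1/2)$. We give a short, self-contained proof, which
quotes no theorem on moment problems and builds the parent distribution
function as a step function. The proof also replaces the parameter by a
condition on kernels. As a consequence, the description they found for
$n=5$ fails for every odd $n\geq 7$.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Fix $n\geq 2$, and let $X_{1:n}\leq\cdots\leq X_{n:n}$ denote $n$
independent copies of a random variable (r.v.)\ $X$, arranged in
increasing order. We say that the numbers
\[
\beta_1<\cdots<\beta_n
\]
are {\it expected order statistics} (EOS) if some integrable $X$ satisfies
\[
\E X_{j:n}=\beta_j,\qquad j=1,\ldots,n.
\]
Which sequences have this property?

When all sample sizes are prescribed at once, the question leads to the
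Hausdorff moment problem; see Kadane (1971, 1974), Huang (1998),
Kolodynski (2000) and Papadatos (2017). For a single $n$, Mallows (1973)
passed from expected order statistics to power moments in order to bound
the distribution function (d.f.), and Okolewski and Papadatos (2022)
answered the question by a criterion on Hankel matrices. Theirs is the
only proof of the criterion known to us. It has three main ingredients:
an inversion lemma, proved in an appendix, which attaches a quantile
function to every distribution on $(0,1)$; the Richter--Tchakaloff
theorem; and the solution of the truncated moment problem on a compact
interval.

Here we prove their theorem in full without quoting any of these. A step
function takes the place of the inversion lemma, and a comparison of two
kernels takes the place of the Richter--Tchakaloff theorem. Of the
compact moment problem only the existence half is then needed, and we
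prove it by the classical method of separation and factorization. Even and
odd $n$ are treated together. Apart from Tonelli's theorem and elementary
algebra, we use only that the convex hull of a compact subset of $\R^d$ is
compact, and can be strictly separated by a hyperplane from any point
outside it.

\section{Expected spacings and step functions}
\label{sec.2}

Let $\mathcal P$ be the space of real polynomials in $t$ of degree at most
$n-2$. The polynomials
\[
b_j(t):=\binom nj t^{j-1}(1-t)^{n-j-1},\qquad j=1,\ldots,n-1,
\]
vanish to different orders at $0$, so they form a basis of $\mathcal P$.

Let $X$ be integrable with d.f.\ $F$. The event
$\{X_{j:n}\leq x<X_{j+1:n}\}$ occurs when exactly $j$ observations are at
most $x$. Integrating its probability over $x$ and using Tonelli's theorem,
we get the formula of Pearson (1902),
\begin{equation}
\label{Pearson}
\E X_{j+1:n}-\E X_{j:n}
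=\int_{\R} b_j\big(F(x)\big)\,F(x)\big(1-F(x)\big)\,dx .
\end{equation}
This suggests reading the spacings of the $\beta$'s as the values of a
linear functional on the $b_j$.

\begin{DEFI}
\label{def.nu}
For $\beta_1<\cdots<\beta_n$ put
$\lambda:=\sum_{j=1}^{n-1}j(n-j)(\beta_{j+1}-\beta_j)$,
$\kappa:=n(n-1)/\lambda$, and
\[
\nu_k:=\frac{n-1}{\lambda\binom{n-1}{k+1}}
\sum_{j=k+1}^{n-1}(n-j)\binom{j}{k+1}(\beta_{j+1}-\beta_j),
\qquad k=0,\ldots,n-2.
\]
Let $L$ be the linear functional on $\mathcal P$ with
$L(b_j)=\kappa(\beta_{j+1}-\beta_j)$, $j=1,\ldots,n-1$.
\end{DEFI}

Since $(n-j)\binom{j}{k+1}\binom nj=n\binom{n-1}{k+1}\binom{n-k-2}{j-k-1}$,
the binomial theorem gives
\[
\sum_{j=k+1}^{n-1}(n-j)\binom{j}{k+1}b_j(t)=n\binom{n-1}{k+1}t^k.
\]
Applying $L$, we find
\begin{equation}
\label{Riesz}
L(t^k)=\nu_k,\quad k=0,\ldots,n-2;\qquad L(1)=\nu_0=1.
\end{equation}
We say that an r.v.\ $T$ {\it represents} $L$ if $\PP(0<T<1)=1$ and
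$L(f)=\E f(T)$ for all $f\in\mathcal P$. By (\ref{Riesz}), the latter
requirement means that $\E T^k=\nu_k$ for $k=0,\ldots,n-2$.

\begin{prop}
\label{prop.1}
{\rm (a)} If the $\beta$'s are EOS, then some r.v.\ represents $L$.
\smallskip

\noindent
{\rm (b)} If an r.v.\ with finitely many values represents $L$, then the
$\beta$'s are EOS.
\end{prop}

\begin{pr}
(a) Let $X$ have EOS $\beta_1,\ldots,\beta_n$, and let $F$ be the d.f.\ of
$\kappa X$. By (\ref{Pearson}), the identity
\begin{equation}
\label{LF}
L(f)=\int_{\R} f\big(F(x)\big)\,F(x)\big(1-F(x)\big)\,dx
\end{equation}
holds for each $f=b_j$, hence for all $f\in\mathcal P$. The choice $f=1$
shows that $F(1-F)$ is a probability density. If $Y$ has this density, then
$T=F(Y)$ lies in $(0,1)$ almost surely and represents $L$.
\smallskip

\noindent
(b) Let the representing r.v.\ take the values $0<t_1<\cdots<t_s<1$ with
probabilities $\alpha_1,\ldots,\alpha_s>0$. Lay out consecutive intervals
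$[x_{r-1},x_r)$, $r=1,\ldots,s$, of lengths
\[
x_r-x_{r-1}=\frac{\alpha_r}{t_r(1-t_r)}.
\]
Let $F$ equal $t_r$ on the $r$th interval, $0$ on $(-\infty,x_0)$, and $1$
on $[x_s,\infty)$. Then $F$ is the d.f.\ of a bounded r.v.\ $X$, and
(\ref{Pearson}) becomes
\[
\E X_{j+1:n}-\E X_{j:n}=\sum_{r=1}^s\alpha_r b_j(t_r)=L(b_j)
=\kappa(\beta_{j+1}-\beta_j).
\]
So a translate of $X/\kappa$ has EOS $\beta_1,\ldots,\beta_n$.
\end{pr}

\begin{REM}
The r.v.\ $F(Y)$ in (a) comes from Papadatos (2017) and Okolewski and
Papadatos (2022). The latter paper also introduces the $\nu_k$ and records
the case $s=1$ of (b). Its inversion lemma handles every $T$ in $(0,1)$ and
all sample sizes simultaneously. We neither need nor reprove that lemma,
because the argument below delivers a $T$ with finitely many values.
\end{REM}

\section{The Hankel criterion on the open unit interval}
\label{sec.3}

For a real symmetric matrix $M$, we write $M\succeq0$ if it is positive
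semi-definite and $M\succ0$ if it is positive definite.

\begin{DEFI}
\label{def.Hankel}
Let $m\geq1$ and $0\leq\eps<1/2$. For $n=2m+2$ put
\[
A(\eps):=\big(\nu_{i+j}\big)_{i,j=0}^{m},\qquad
B(\eps):=\big(\nu_{i+j+1}-\nu_{i+j+2}-\eps(1-\eps)\nu_{i+j}\big)_{i,j=0}^{m-1},
\]
and for $n=2m+3$ put
\[
A(\eps):=\big(\nu_{i+j+1}-\eps\nu_{i+j}\big)_{i,j=0}^{m},\qquad
B(\eps):=\big((1-\eps)\nu_{i+j}-\nu_{i+j+1}\big)_{i,j=0}^{m}.
\]
Write $A:=A(0)$ and $B:=B(0)$. For $M\in\{A,B\}$, let $G_M$ be the matrix
$(\nu_{i+j})_{i,j\geq 0}$ of the same order as $M$.
\end{DEFI}

Set $u:=t-\eps$ and $v:=1-\eps-t$, so that $uv=t-t^2-\eps(1-\eps)$.
Identify a column vector $x=(x_0,x_1,\ldots)^{\top}$ with the polynomial
$q=\sum_i x_it^i$. By (\ref{Riesz}), the quadratic forms
$x^{\top}M(\eps)x$ are
\begin{equation}
\label{forms}
\begin{array}{l|ll}
 & \quad M=A & \quad M=B\\ \hline
n=2m+2 & L(q^2),\ \ \deg q\leq m & L(uvq^2),\ \ \deg q\leq m-1\\
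n=2m+3 & L(uq^2),\ \ \deg q\leq m & L(vq^2),\ \ \deg q\leq m.
\end{array}
\end{equation}

The main result of Okolewski and Papadatos (2022), their Theorem 3,
consists of the equivalence (i)$\Leftrightarrow$(iv) below and the closing
assertion. The equivalence (i)$\Leftrightarrow$(ii) is the moment
characterization in their Theorem 1.

\begin{theo}
\label{theo.main}
Let $n\geq4$ and $\beta_1<\cdots<\beta_n$. With the notation of
Definitions {\rm\ref{def.nu}} and {\rm\ref{def.Hankel}}, these five
conditions are equivalent.
\begin{itemize}
\item[\rm(i)] The $\beta$'s are EOS.
\item[\rm(ii)] Some r.v.\ $T$ with $\PP(0<T<1)=1$ has $\E T^k=\nu_k$,
$k=0,\ldots,n-2$.
\item[\rm(iii)] Both $M=A$ and $M=B$ satisfy $M\succeq0$ and
$\ker M\subseteq\ker G_M$.
\item[\rm(iv)] There is an $\eps\in(0,1/2)$ with $A(\eps)\succeq0$ and
$B(\eps)\succeq0$.
\item[\rm(v)] Condition {\rm(ii)} holds with a $T$ that takes finitely many
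values.
\end{itemize}
Moreover, for every $n\geq 4$, the condition ``$A\succ0$ and $B\succ0$''
implies {\rm(i)}, but is not implied by it.
\end{theo}

\begin{pr}
Proposition \ref{prop.1} gives (i)$\Rightarrow$(ii) and
(v)$\Rightarrow$(i).
\smallskip

\noindent
(ii)$\Rightarrow$(iii). By (\ref{forms}) with $\eps=0$, we have
$x^{\top}Mx=\E[w(T)q(T)^2]$, where $w$ is one of $1$, $t(1-t)$, $t$, $1-t$.
As $w(T)>0$ almost surely, $M\succeq0$. If $Mx=0$, then $q(T)=0$ almost
surely, and so $(G_Mx)_i=\E[T^iq(T)]=0$ for every $i$.
\smallskip

\noindent
(iii)$\Rightarrow$(iv). We have $M(\eps)=M-\delta G_M$, where $\delta$ is
$0$, $\eps$ or $\eps(1-\eps)$. Thus the symmetric matrix $M(\eps)$
annihilates $\ker M$. On $(\ker M)^{\perp}$ the form of $M$ is positive
definite, hence so is that of $M(\eps)$ when $\eps$ is small. Therefore
$M(\eps)\succeq0$ for all small $\eps>0$, both for $M=A$ and for $M=B$.
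\smallskip

\noindent
(iv)$\Rightarrow$(v). Let $I=[\eps,1-\eps]$. We must only show that
$(\nu_0,\ldots,\nu_{n-2})$ lies in the compact convex hull of
$\{(1,t,\ldots,t^{n-2}):t\in I\}$. If it does not, there are real numbers
$c_0,\ldots,c_{n-2},c$ with $\sum_kc_k\nu_k<c<\sum_kc_kt^k$ for all
$t\in I$. Since $\nu_0=1$, the polynomial $f=\sum_kc_kt^k-c\in\mathcal P$
satisfies
\[
f>0\ \mbox{ on } I,\qquad L(f)<0.
\]
Factor $f$ over $\R$ as a positive constant times $a$ affine functions that
are positive on $I$ and $h$ monic irreducible quadratics. By allowing affine
factors equal to $1$, arrange that $a+2h=n-2$. Each quadratic is a sum of
two squares, $(t-\xi)^2+\eta^2$. Each affine factor $\ell$ is a positive
combination of $u$ and $v$, namely
\[
\ell=\frac{\ell(1-\eps)\,u+\ell(\eps)\,v}{1-2\eps}.
\]
Multiplying out, we see that $f$ is a nonnegative combination of terms
$u^iv^jg^2$ with $i+j=a$ and $\deg g\leq h$. Move the even powers of $u$ and
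$v$ into the square. Each term then reads $u^iv^jq^2$ with
\[
i,j\in\{0,1\},\qquad i+j\equiv n\pmod 2,\qquad
\deg q\leq\frac{n-2-i-j}{2}.
\]
These are exactly the polynomials listed in (\ref{forms}), and $L$ is
nonnegative on them by (iv). Hence $L(f)\geq0$, a contradiction.
\smallskip

Finally, if $A\succ0$ and $B\succ0$, both kernels are trivial and (iii)
holds. Against the converse we use the example of Okolewski and Papadatos,
$\beta_{j+1}-\beta_j=\binom nj=2^{n-2}b_j(1/2)$. Here $L$ is a multiple of
evaluation at $1/2$, and $L(1)=1$, so (v) holds with $T\equiv1/2$. The
$\beta$'s are thus EOS, although $A$ has rank one and order $m+1\geq2$.
\end{pr}

\begin{REM}
(a) For $n=2$ and $n=3$, Proposition \ref{prop.1}(b) applies with
$T\equiv1/2$ and $T\equiv\nu_1=(\beta_3-\beta_2)/(\beta_3-\beta_1)$,
respectively. So in these cases every strictly increasing sequence is EOS.
\smallskip

\noindent
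(b) The step (iv)$\Rightarrow$(v) is not new. Separation is the standard
approach to moment spaces (Karlin and Studden, 1966; Schm\"udgen, 2017,
Chapter 10). The expansion of $f$ is the easy, sum-of-squares form of the
Markov--Luk\'acs theorem; see Powers and Reznick (2000) for such
representations.
\smallskip

\noindent
(c) Conditions on ranks and ranges, akin to (iii), are familiar in truncated
moment problems (Curto and Fialkow, 1991). For measures that must avoid an
endpoint or other given points, see also Bucha\l a (2022) and Nailwal and
Zalar (2024). In our proof, (iii) serves to produce $\eps$ directly from an
arbitrary $T$ in $(0,1)$, with no preliminary discretization.
\end{REM}

\begin{EXAM}
(Odd sample sizes). Let $n=2m+3\geq5$. Then $G_A=G_B=A+B$, and for positive
semi-definite $A$ and $B$ we have $\ker(A+B)=\ker A\cap\ker B$. Hence, by
Theorem \ref{theo.main}, the $\beta$'s are EOS if and only if
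\begin{equation}
\label{odd}
A\succeq0,\qquad B\succeq0,\qquad \ker A=\ker B.
\end{equation}
Okolewski and Papadatos (2022, Example 2) showed that, for $n=5$, the
$\beta$'s are EOS exactly when $A$ and $B$ are both positive definite, or
both positive semi-definite and singular. They left open whether this
persists for odd $n\geq7$. By (\ref{odd}) their condition remains necessary,
but it is no longer sufficient. Take
\[
\beta_{j+1}-\beta_j=2^{n-2}b_j(1/2)+\frac{b_j(0)+b_j(1)}{n},
\]
that is, the spacings $\binom nj$ with the first and the last increased by
one. Then $L(f)$ is a positive multiple of $2^{n-2}f(1/2)+(f(0)+f(1))/n$.
By (\ref{forms}), both matrices are positive semi-definite, with
\[
\ker A=\{q: q(1/2)=q(1)=0\},\qquad \ker B=\{q:q(0)=q(1/2)=0\},
\]
where $\deg q\leq m$. For $m\geq2$ these kernels are nonzero and different.
So both matrices are singular, yet the $\beta$'s are not EOS. For $n=7$ the
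sequence is $(0,8,29,64,99,120,128)$.
\end{EXAM}

The same proof yields the description of binomial mixtures (cf.\ Wood, 1992)
given in Theorem 4 of Okolewski and Papadatos (2022).

\begin{theo}
\label{theo.mix}
Let $N\geq2$, let $(p_0,\ldots,p_N)$ be a probability vector, and now put
$\nu_k:=\binom Nk^{-1}\sum_{j=k}^N\binom jk p_j$, $k=0,\ldots,N$. Form the
matrices of Definition {\rm\ref{def.Hankel}} with $n=N+2$, and write
$e_j(t):=\binom Nj t^j(1-t)^{N-j}$. Then conditions {\rm(ii)--(v)} of
Theorem {\rm\ref{theo.main}} are equivalent to one another and to each of
the following.
\begin{itemize}
\item[\rm(vi)] Some r.v.\ $T$ with $\PP(0<T<1)=1$ has $\E e_j(T)=p_j$,
$j=0,\ldots,N$.
\item[\rm(vii)] $(p_j)_{j=0}^N$ lies in the convex hull of
$\{(e_j(t))_{j=0}^N:0<t<1\}$.
\item[\rm(viii)] $(\nu_k)_{k=0}^N$ lies in the convex hull of
$\{(t^k)_{k=0}^N:0<t<1\}$.
\end{itemize}
\end{theo}

\begin{pr}
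The $e_j$ form a basis of $\mathcal P$; define $L$ by $L(e_j)=p_j$. Since
$\sum_{j=k}^N\binom jk e_j(t)=\binom Nk t^k$, relation (\ref{Riesz}) holds.
Nothing else about $L$ was used in proving
(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v), and
(v)$\Rightarrow$(ii) is trivial. Condition (vi) is (ii) written in the basis
$(e_j)$, while (vii) and (viii) are (v) written in the bases $(e_j)$ and
$(t^k)$.
\end{pr}

\end{document}
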